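\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\naf}{\mathord{\sim}}
\newcommand{\IF}{\leftarrow}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\tl}{\mathbf{t}}
\newcommand{\fl}{\mathbf{f}}
\newcommand{\ASPT}{\textsf{ASP-T}}
\newcommand{\EASPT}{\textsf{E-ASP-T}}
\newcommand{\ERES}{\textsf{E-RES}}
\newcommand{\PHP}{\mathrm{PHP}^{n+1}_n}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\nlp}{\mathsf{nlp}}
\newcommand{\eb}{\mathsf{eb}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\title{Direct Proofs of the Strength of Extended ASP Tableaux}
\author{Claude}
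\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of J\"arvisalo and
Oikarinen that the pigeonhole programs separate Extended ASP Tableaux from ASP
Tableaux. For $n$ holes, we construct an extended tableau proof of length
$O(n^4)$ and show that every proof without extension has at least $2^n$
entries. Both arguments work on the tableaux themselves, and use neither a
translation to clauses nor any result about Resolution. The device behind the
upper bound, a cut on a rule body, also simplifies the simulation of Extended
Resolution by Extended ASP Tableaux. Together with the converse simulation for
tight programs, this reproves the equivalence of the two systems, with overhead
polynomial in proof length and input size.
\end{abstract}

\noindent\textbf{Keywords:} answer set programming, tableau method, extension
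rule, proof complexity, pigeonhole principle

\section{Introduction}

In answer set programming (ASP), a solver searches for a stable model by
alternating case splits with propagation. The ASP Tableaux of Gebser and
Schaub~\cite{GS06,GS13} turn this process into a proof system, so that its
limits can be studied by the methods of proof complexity~\cite{CR79}.
J\"arvisalo and Oikarinen~\cite{JO08} added an extension rule, which defines
new atoms by new program rules. They proved that the resulting Extended ASP
Tableaux match Tseitin's Extended Resolution~\cite{Tse83} on tight programs and
on sets of clauses. From this they derived their separation theorem: the
pigeonhole programs have polynomial proofs with the extension rule, and only
exponential proofs without it.

Both halves of that separation pass through clauses. The upper bound starts from
Cook's Extended Resolution proof~\cite{Coo76}, whose steps are detailed
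in~\cite{JJ09}. It sends this proof through the general simulation, and then
adapts the result to a different encoding of the pigeonhole principle. The lower
bound turns a tableau into a cut tree, and the cut tree into a Resolution proof
for the completion. It then passes from the completion to the usual pigeonhole
clauses and applies Haken's theorem~\cite{Hak85}.

This work proves the separation directly, from two observations.
\begin{itemize}
\item A false body already propagates like a clause. A single cut on a body
therefore records a lemma for the rest of the proof. With this, the upper bound
consists of Cook's recurrence and two checks of a few lines each.
\item Given a set $S$ of holes, an adversary can give each hole in $S$ to the
first pigeon mentioned with it, and leave the other holes empty. A tableau must
mention every hole before it catches the adversary, and by then $S$ can be read
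off the path. So the $2^n$ sets $S$ lead to $2^n$ different entries.
\end{itemize}
The first observation also shortens the simulation of Extended Resolution. It
needs one extending rule per clause, whereas~\cite{JO08} uses one rule per
literal occurrence and a further chain of atoms for the prefixes of the proof.

The underlying ideas have a history in satisfiability. The recurrence is
Cook's, and our two checks are tableau counterparts of its verification by unit
propagation, for which see Grosof, Zhang, and Heule~\cite{GZH22}. Justifying a
lemma by propagating its negation goes back at least to Goldberg and
Novikov~\cite{GN03}, and is used for ASP in~\cite{ADF19}. Our lower bound is an
adversary argument in the tradition of Pudl\'ak and Impagliazzo~\cite{PI00}.
Elementary exponential bounds for the pigeonhole clauses in Tree-like Resolution
are well known~\cite{BP97,BK13}, and a weighted game gives the sharper bound
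$2^{\Omega(n\log n)}$ there~\cite{BGL10}. Using one of these in place of Haken's
theorem would still leave the translation from tableaux to be proved. Our
contribution is to remove the translations from both halves. For the simulation
of tableaux by Extended Resolution we claim no new idea: we give the standard
argument, with the well-founded deduction rules treated explicitly.

Sections~\ref{prel} and~\ref{systems} fix the notation and the proof systems.
Section~\ref{easp} recalls the extension rule and proves the one lemma that we
need. Section~\ref{complexity} proves the equivalence and the separation,
independently of each other.

\section{Preliminaries}\label{prel}

\subsection{Normal Logic Programs}

A \emph{default literal} is an atom $a$ or its negation $\naf a$. A \emph{normal
logic program} $\Pi$ is a finite set of rules $h\IF B$, where the \emph{head}
$h$ is an atom or $\bot$, and the \emph{body} $B$ is a set of default literals.
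The bodies of the rules with head $h$ are the \emph{bodies of $h$}. Those of
$\bot$ are the \emph{constraint bodies}. We write $B^+$ and $B^-$ for the sets
of atoms that occur positively and negatively in $B$.

The positive dependency graph has an edge from an atom $h$ to each $a\in B^+$,
for each rule $h\IF B$. A \emph{loop} is a non-empty set of atoms that induces a
strongly connected subgraph with at least one edge. A program without loops is
\emph{tight}. For a set $U$ of atoms, let
\[
\eb(U)=\{B\mid (h\IF B)\in\Pi,\ h\in U,\ B^+\cap U=\emptyset\}.
\]
The set $U$ is \emph{unfounded} if $\eb(U)=\emptyset$. Our arguments are
syntactic, so the definition of a stable model will not be needed.

\subsection{SAT as ASP and ASP as SAT}

The following translations are used only for Theorem~\ref{equiv}. A
\emph{clause} is a set of Boolean literals, and $\bar l$ is the complement of
$l$. For a variable $x$, put $x^*=a_x$ and $\bar x^*=\naf a_x$. For a set $\cC$
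of clauses, the program $\nlp(\cC)$~\cite{Nie99} consists of
\begin{align*}
&a_x\IF\naf\hat a_x,\quad \hat a_x\IF\naf a_x
 &&\text{for each variable $x$ of $\cC$,}\\
&\bot\IF\naf c_C,\quad c_C\IF l^*\ \ (l\in C)
 &&\text{for each $C\in\cC$.}
\end{align*}
The \emph{clausal completion} $\comp(\Pi)$~\cite{Cla78,JO08} has a variable
$x_\phi$ for each atom or body $\phi$ of $\Pi$. It consists of the clauses
$\{\bar x_B\}$ for the constraint bodies $B$, and of
\[
x_B\equiv\bigwedge_{a\in B^+}x_a\wedge\bigwedge_{a\in B^-}\bar x_a,
\qquad\qquad
x_a\equiv\bigvee_{(a\IF B)\in\Pi}x_B
\]
for all bodies $B$ and atoms $a$. Here $x\equiv l_1\wedge\dots\wedge l_k$
denotes the clauses $\{x,\bar l_1,\dots,\bar l_k\}$ and $\{\bar x,l_i\}$ for
$1\le i\le k$. Disjunctions are treated dually.

\section{Proof Systems for ASP and SAT}\label{systems}

\subsection{Resolution and Extended Resolution}

The resolution rule derives $C\cup D$ from $C\cup\{x\}$ and $D\cup\{\bar x\}$.
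An \emph{Extended Resolution} (\ERES) proof for $\cC$ first adds a sequence of
definitions $x\equiv l_1\wedge l_2$, each with a new variable $x$ and literals
$l_1,l_2$ over earlier variables. It then derives the empty clause by
resolution. Its length is its number of clauses.

\subsection{ASP Tableaux}

An \emph{entry} is $\T\phi$ or $\F\phi$, where $\phi$ is an atom, a body, or
$\bot$. For a default literal $l$, the entries $\tl l$ and $\fl l$ are $\T a$
and $\F a$ if $l=a$, and $\F a$ and $\T a$ if $l=\naf a$. A \emph{tableau} for
$\Pi$ is a tree with $\Pi$ and $\F\bot$ at its root. A branch is extended either
by (a)~a \emph{cut} on an atom or body $\phi$ of $\Pi$, which adds the two
children $\T\phi$ and $\F\phi$, or by one of the following deductions, which
adds one child. In (b)--(g), $h\IF B$ is a rule of $\Pi$ and $l\in B$.
\begin{center}
\begin{tabular}{cll}
\hline
Rule & Premises & Conclusion\\
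\hline
(b) & $\tl l'$ for all $l'\in B$ & $\T B$\\
(c) & $\F B$, and $\tl l'$ for all $l'\in B\setminus\{l\}$ & $\fl l$\\
(d) & $\T B$ & $\T h$\\
(e) & $\F h$ & $\F B$\\
(f) & $\fl l$ & $\F B$\\
(g) & $\T B$ & $\tl l$\\
(h) & $\F B'$ for all $B'\in\cB$ & $\F h$\\
(i) & $\T h$, and $\F B'$ for all $B'\in\cB\setminus\{B\}$, where $B\in\cB$
    & $\T B$\\
\hline
\end{tabular}
\end{center}
In (h) and (i), $\cB$ is a set of bodies of $\Pi$ that meets one of three
conditions:
\begin{itemize}
\item[(\S)] $\cB$ is the set of bodies of $h$;
\item[(\dag)] $h$ is in an unfounded set of the program obtained by deleting the
rules with bodies in $\cB$;
\item[(\ddag)] $h$ is in a loop $L$ with $\eb(L)=\cB$.
\end{itemize}
We call (b)--(g), (h\S), and (i\S) the \emph{local} rules. Of the
\emph{well-founded} conditions (\dag) and (\ddag) we use only their common
consequence:
\begin{equation}\label{wf}
h\in U\ \text{ and }\ \eb(U)\subseteq\cB\quad\text{for some set $U$ of atoms.}
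\end{equation}

A branch is \emph{contradictory} if it contains $\T\phi$ and $\F\phi$ for some
$\phi$. To \emph{refute} a branch is to extend it until all resulting branches
are contradictory. An \ASPT{} \emph{proof} is a tableau with only contradictory
branches, and its \emph{length} is its number of entries.

As usual, a \emph{polynomial simulation} bounds the length of the new proof by a
polynomial in the length of the given proof and the size of the
input.\footnote{The input has to be counted in Theorem~\ref{equiv}(i). By
(h\dag), the tight program
$\{\bot\IF\naf a_n\}\cup\{a_i\IF a_{i-1}\mid 1\le i\le n\}$ has a proof with
four entries, while every unsatisfiable subset of its completion has at least
$n$ clauses.}

\section{Extended ASP Tableaux}\label{easp}

\begin{definition}[\cite{JO08}]
The \emph{extension rule} adds rules $z\IF B_1,\dots,z\IF B_r$ to the current
program, where $z$ is a new atom and the $B_i$ contain only atoms already
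present. An \EASPT{} proof for $\Pi$ is an \ASPT{} proof for $\Pi\cup E$, where
$E$ is obtained by repeated use of this rule. Its length is the number of
entries plus $|E|$.
\end{definition}

This is the general form of the rule, which the proofs in~\cite{JO08} also use.
Remark~\ref{elementary} shows that the \emph{elementary} form, which adds a
single rule $z\IF l_1,l_2$, suffices for our constructions.

We will build $E$ and the tableau together, using only cuts and local rules.
This is legitimate because an extension gives no new body to an old head, so
earlier steps stay valid. Between stages, all branches but one are
contradictory. We call the remaining branch the \emph{trunk}, and say that a set
$B$ of default literals is \emph{excluded} if $\F B$ is on the trunk. For an
excluded $B$, rule (c) falsifies a member of $B$ once the other members hold,
and rule (b) gives a contradiction once all members hold.

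\begin{lemma}\label{exclude}
Let $B$ be a set of default literals of the current program. Suppose that the
trunk, with the entries $\tl l$ for $l\in B$ appended, can be refuted with $s$
further entries. Then $B$ can be excluded using one extending rule and $s+|B|+2$
entries.
\end{lemma}

\begin{proof}
Add $z\IF B$ for a new atom $z$, and cut on $B$. Below $\T B$, deduce the
entries $\tl l$ by (g) and append the refutation. The branch with $\F B$ is the
new trunk.
\end{proof}

\section{Proof Complexity}\label{complexity}

The two theorems of this section are Theorems~5.1 and~5.2 of~\cite{JO08}. The
second is stated with explicit bounds, and its proof does not use the first.

\subsection{Relationship with Extended Resolution}

\begin{theorem}\label{equiv}
\ERES{} and \EASPT{} are polynomially equivalent in the following sense.
\begin{itemize}
\item[(i)] An \EASPT{} proof for a tight program $\Pi$ yields an \ERES{} proof
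for $\comp(\Pi)$.
\item[(ii)] An \ERES{} proof for a set $\cC$ of clauses yields an \EASPT{} proof
for $\nlp(\cC)$.
\end{itemize}
In both cases the new length is polynomial in the given length and the size of
the input.
\end{theorem}

\begin{proof}
(i): Take an \ASPT{} proof for $\Pi'=\Pi\cup E$. New atoms depend only on
earlier ones, so $\Pi'$ is tight.

The clauses of $\comp(\Pi')$ outside $\comp(\Pi)$ define new variables as
conjunctions or disjunctions of earlier literals. \ERES{} obtains each such
definition in linearly many steps, by chaining binary definitions and resolving
away the intermediate variables. (A disjunction is a negated conjunction, and
constants are obtained from $y\wedge\bar y$.) In the same way, define $x_\bot$
as the disjunction of the $x_B$ for the constraint bodies $B$, and derive
$\{\bar x_\bot\}$.

Identify $\T\phi$ with $x_\phi$ and $\F\phi$ with $\bar x_\phi$. For each
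deduction we need a clause that is falsified by its premises together with the
opposite of its conclusion. For a local rule, one of the defining clauses above
does this. For a well-founded rule, take $U$ as in~\eqref{wf} and let
$X=\{x_B\mid B\in\cB\}$. By tightness we can order $U$ so that positive body
atoms precede heads. In this order we derive, for each $a\in U$, a clause
$\{\bar x_a\}\cup X_a$ with $X_a\subseteq X$. Start from
$\{\bar x_a\}\cup\{x_B\mid B\text{ is a body of }a\}$. Each body $B\notin\cB$ of
$a$ lies outside $\eb(U)$, so $B^+$ contains an earlier $b\in U$. Eliminate
$x_B$ using $\{\bar x_B,x_b\}$ and $\{\bar x_b\}\cup X_b$. This takes at most
$2|\Pi'|$ steps in all, and the clause for $h$ is the one required.

Now work from the leaves upwards. For each node $v$ whose path from the root is
not contradictory, we derive a clause falsified by that path. The children of
$v$ are entries on a single $\phi$. If $e\in\{\T\phi,\F\phi\}$ is consistent
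with the path, we have a clause falsified by the path together with $e$: by
induction if $e$ is a child of $v$, and by the previous paragraph otherwise. If
the path already has an entry on $\phi$, take this entry as $e$. Otherwise we
have two clauses. If one of them omits the variable $x_\phi$, keep it, and if
not, resolve them on $x_\phi$. This costs at most one step per node. At the root
we get a subset of $\{x_\bot\}$, and hence the empty clause.

\medskip
(ii): For each definition $x\equiv l_1\wedge l_2$, in order, add the extending
rule $a_x\IF l_1^*,l_2^*$. For a clause $C$, let
$N(C)=\{(\bar l)^*\mid l\in C\}$. We exclude the sets $N(C)$ in the order of the
given proof. By Lemma~\ref{exclude}, it suffices to reach a contradiction from
the entries $\fl l^*$ for $l\in C$.
\begin{itemize}
\item If $C\in\cC$, then (f) and (h\S) give $\F c_C$, while (e) and (c) give
$\T c_C$ from $\bot\IF\naf c_C$.
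\item If $C=\{x,\bar l_1,\bar l_2\}$ comes from a definition, then (b) and (d)
give $\T a_x$, against $\F a_x$. If $C=\{\bar x,l_i\}$ does, then (i\S) and (g)
give $\tl l_i^*$, against $\fl l_i^*$.
\item If $C$ is the resolvent of $C'\cup\{x\}$ and $C''\cup\{\bar x\}$, then (c)
on $N(C'\cup\{x\})$ gives $\T a_x$. Now all members of the excluded set
$N(C''\cup\{\bar x\})$ hold.
\end{itemize}
For $C=\emptyset$ nothing is assumed, so the same steps refute the trunk itself.
Each clause $C$ contributes $O(|C|+1)$ to the length.
\end{proof}

\subsection{Separation by the Pigeonhole Principle}

For an array $p=(p_{i,j})$ of atoms with $m+1$ rows (pigeons) and $m$ columns
(holes), the \emph{constraints of $p$} are the sets
\begin{align*}
R_i(p)&=\{\naf p_{i,1},\dots,\naf p_{i,m}\} &&(1\le i\le m+1),\\
K_{i,k,j}(p)&=\{p_{i,j},p_{k,j}\} &&(1\le i<k\le m+1,\ 1\le j\le m).
\end{align*}
They describe a pigeon without a hole and a collision in a hole, respectively.
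With $m=n$, the pigeonhole program of~\cite{JO08} is
\begin{align*}
\PHP={}&\{\bot\IF B\mid B\text{ is a constraint of }p\}\ \cup\\
&\{p_{i,j}\IF\naf p'_{i,j},\ \ p'_{i,j}\IF\naf p_{i,j}
   \mid 1\le i\le n+1,\ 1\le j\le n\}.
\end{align*}

\begin{theorem}\label{separate}
For $n\ge2$, the program $\PHP$
\begin{itemize}
\item[(i)] has an \EASPT{} proof of length $O(n^4)$, and
\item[(ii)] has no \ASPT{} proof of length less than $2^n$.
\end{itemize}
\end{theorem}

\begin{proof}
(i): Rule (e) excludes all constraints of the original array. Suppose that all
constraints of an array $p$ with $m\ge2$ columns are excluded.
Following Cook~\cite{Coo76}, define an array $q$ with one row and one column
fewer by the extending rules
\begin{equation}\label{cook}
q_{i,j}\IF p_{i,j},\qquad q_{i,j}\IF p_{i,m},\,p_{m+1,j}
\qquad(1\le i\le m,\ 1\le j<m).
\end{equation}
We exclude the constraints of $q$ by Lemma~\ref{exclude}.

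\emph{The set $R_i(q)$.} Assume $\F q_{i,j}$ for all $j<m$. By (e), all bodies
of these atoms are false. Rule (c) then gives, in turn,
\begin{center}
\begin{tabular}{ll}
$\F p_{i,j}$ for all $j<m$, & from the first bodies in~\eqref{cook};\\
$\T p_{i,m}$, & from $R_i(p)$;\\
$\F p_{m+1,j}$ for all $j<m$, & from the second bodies in~\eqref{cook};\\
$\F p_{m+1,m}$, & from $K_{i,m+1,m}(p)$.
\end{tabular}
\end{center}
Now all members of the excluded set $R_{m+1}(p)$ hold. This takes $O(m)$
entries.

\emph{The set $K_{i,k,j}(q)$.} Assume $\T q_{i,j}$ and $\T q_{k,j}$, and cut on
$p_{i,m}$. Below $\T p_{i,m}$, rule (c) gives $\F p_{k,m}$. So, by symmetry
between $i$ and $k$, it suffices to refute a branch with $\F p_{i,m}$. There the
second body of $q_{i,j}$ is false by (f), so (i\S) and (g) give $\T p_{i,j}$.
Rule (c) on the collisions in hole $j$ gives $\F p_{k,j}$ and $\F p_{m+1,j}$.
Both bodies of $q_{k,j}$ are now false by (f), and (h\S) gives the contradiction
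$\F q_{k,j}$. This takes $O(1)$ entries.

Passing from $p$ to $q$ thus costs $O(m^3)$ rules and entries. After $n-1$
rounds we have an array $p$ with one column, for which $\{\naf p_{1,1}\}$,
$\{\naf p_{2,1}\}$, and $\{p_{1,1},p_{2,1}\}$ are excluded. Rules (c) and (b)
refute the trunk. The total length is $O(n^4)$.

\medskip
(ii): Fix an \ASPT{} proof. Read $p_{i,j}$ and $\{\naf p'_{i,j}\}$ as ``pigeon
$i$ sits in hole $j$'', and read $p'_{i,j}$ and $\{\naf p_{i,j}\}$ as its
negation. An entry on any of these four \emph{mentions} hole $j$ with pigeon
$i$. All other entries are on $\bot$ or on constraint bodies, and we declare
$\bot$ and all constraint bodies false.

For $S\subseteq\{1,\dots,n\}$, walk down from the root as follows. When the next
step mentions a hole $j$ for the first time, say with pigeon $i$, settle that
hole for good:
\begin{center}
if $j\in S$, it holds pigeon $i$ and no other; if $j\notin S$, it is empty.
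\end{center}
A pigeon may receive several holes. Every entry that we meet is now either
correct or incorrect, and its status never changes. At a cut, move to the
correct child. Every branch is contradictory, so the walk reaches a first
incorrect entry. Call this node $w_S$. It is deduced from correct premises, and
we determine by which rule.
\begin{itemize}
\item Rules (d) and (e) preserve correctness, because the head and the body of
each program rule have the same value.
\item So do (h) and (i). For $h=\bot$, the conclusion of (h) is correct and the
premise $\T h$ of (i) is not. An atom $h$ has a body $B_h$ with
$B_h^+=\emptyset$, so $B_h\in\cB$ by (\S) or~\eqref{wf}. In (h), $B_h$ is false,
and hence so is $h$. In (i), $h$ and hence $B_h$ are true, so the conclusion
must be $\T B_h$.
\item Rules (b), (c), (f), and (g) preserve correctness on any body whose value
is the conjunction of its members. This covers the singleton bodies. It also
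covers the bodies $K_{i,k,j}(p)$, since no hole holds two pigeons.
\item On a body $R_i(p)$, the conclusion of (f) is correct and the premise of
(g) is not.
\end{itemize}
Hence $w_S$ is deduced by (b) or (c) on some $R_i(p)$. The premises and the
conclusion of this step include entries on all of $p_{i,1},\dots,p_{i,n}$. So
the path to $w_S$, with $w_S$ included, mentions every hole.

It follows that $w_S$ determines $S$. Indeed, the first entry on this path that
mentions hole $j$, say with pigeon $i$, is correct unless it is $w_S$ itself, in
which case it is incorrect. In either case it tells us whether pigeon $i$ sits
in hole $j$, that is, whether $j\in S$. The $2^n$ nodes $w_S$ are therefore
distinct.
\end{proof}

\begin{example}
Let $n=2$. Suppose that a proof deduces $\F R_1(p)$, cuts on $p_{1,1}$, and
deduces $\T p_{1,2}$ by (c) directly below $\F p_{1,1}$. The two walks with
$1\in S$ go to $\T p_{1,1}$. The other two go to $\F p_{1,1}$ and then to
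$\T p_{1,2}$. For $S=\emptyset$ this entry is incorrect, so it is $w_\emptyset$.
For $S=\{2\}$ it is correct, and the walk continues.
\end{example}

\begin{remark}\label{elementary}
Theorems~\ref{equiv}(ii) and~\ref{separate}(i) hold with the elementary
extension rule alone. In Lemma~\ref{exclude}, replace $z\IF l_1,\dots,l_k$ by
$z_1\IF l_1,l_1$ and $z_t\IF z_{t-1},l_t$ for $2\le t\le k$, and use $z_k$ in
place of $B$. Each use of (b), (c), or (g) on $B$ becomes $O(k)$ local steps
along this chain. Replace~\eqref{cook} by $u\IF p_{i,m},p_{m+1,j}$ and
$v\IF\naf p_{i,j},\naf u$, and use the literal $\naf v$ as $q_{i,j}$, cancelling
double negations. Each inference made through~\eqref{cook} becomes $O(1)$ local
steps. The length bounds change only by a constant factor.
\end{remark}

\subsection{Non-Tight Programs and Program Simplification}

The two consequences drawn in~\cite{JO08} follow from the same proof.

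First, Theorem~\ref{separate} remains true when all rules $p_{i,j}\IF p_{i,j}$
are added, which makes the program non-tight. Part (i) uses no original rules
other than those with head $\bot$. In part (ii), read the new body $\{p_{i,j}\}$
in the same way as $p_{i,j}$. The four checks then apply unchanged.

Second, consider the simplification that repeatedly deletes the rules whose head
is an atom occurring in no body. Let $E$ be the extension built in part (i). The
simplification removes all of $E$ from $\PHP\cup E$, because the most recently
defined remaining atom of $E$ never occurs in a body. It removes no rule of
$\PHP$. It therefore turns a program with an \ASPT{} proof of length $O(n^4)$
into one that needs length at least $2^n$.

\section{Conclusions}

The separation of Extended ASP Tableaux from ASP Tableaux can be proved from the
tableau rules alone. Cuts on bodies carry Cook's induction along a single
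branch, and the subsets of the holes inject into the entries of any proof
without extension. The same use of cuts simulates Extended Resolution one clause
at a time. We have not tried to optimize the bounds $O(n^4)$ and $2^n$.

\begin{thebibliography}{99}

\bibitem{ADF19}
M.~Alviano, C.~Dodaro, J.~K. Fichte, M.~Hecher, T.~Philipp, and J.~Rath.
Inconsistency proofs for ASP: the ASP-DRUPE format. arXiv:1907.10389, 2019.

\bibitem{BGL10}
O.~Beyersdorff, N.~Galesi, and M.~Lauria.
A lower bound for the pigeonhole principle in tree-like Resolution by asymmetric
Prover--Delayer games. \emph{Information Processing Letters} 110(23):1074--1077,
2010.

\bibitem{BK13}
O.~Beyersdorff and O.~Kullmann.
Hardness measures and resolution lower bounds. arXiv:1310.7627, 2013.

\bibitem{BP97}
S.~Buss and T.~Pitassi.
Resolution and the weak pigeonhole principle. In \emph{Proc.\ CSL 1997}.
Springer.

\bibitem{Cla78}
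K.~L. Clark.
Negation as failure. In \emph{Logic and Data Bases}, 293--322. Plenum Press,
1978.

\bibitem{Coo76}
S.~A. Cook.
A short proof of the pigeon hole principle using extended resolution.
\emph{SIGACT News} 8(4):28--32, 1976.

\bibitem{CR79}
S.~A. Cook and R.~A. Reckhow.
The relative efficiency of propositional proof systems.
\emph{Journal of Symbolic Logic} 44(1):36--50, 1979.

\bibitem{GS06}
M.~Gebser and T.~Schaub.
Tableau calculi for answer set programming.
In \emph{Proc.\ ICLP 2006}, LNCS 4079, 11--25. Springer.

\bibitem{GS13}
M.~Gebser and T.~Schaub.
Tableau calculi for logic programs under answer set semantics.
\emph{ACM Transactions on Computational Logic} 14(2), 2013.

\bibitem{GN03}
E.~Goldberg and Y.~Novikov.
Verification of proofs of unsatisfiability for CNF formulas.
In \emph{Proc.\ DATE 2003}.

\bibitem{GZH22}
I.~Grosof, N.~Zhang, and M.~J.~H. Heule.
Towards the shortest DRAT proof of the Pigeonhole Principle.
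arXiv:2207.11284, 2022.

\bibitem{Hak85}
A.~Haken.
The intractability of resolution.
\emph{Theoretical Computer Science} 39:297--308, 1985.

\bibitem{JJ09}
M.~J\"arvisalo and T.~Junttila.
Limitations of restricted branching in clause learning.
\emph{Constraints} 14(3), 2009.

\bibitem{JO08}
M.~J\"arvisalo and E.~Oikarinen.
Extended ASP Tableaux and rule redundancy in normal logic programs.
\emph{Theory and Practice of Logic Programming} 8(5--6), 2008. arXiv:0809.3204.

\bibitem{Nie99}
I.~Niemel\"a.
Logic programs with stable model semantics as a constraint programming paradigm.
\emph{Annals of Mathematics and Artificial Intelligence} 25:241--273, 1999.

\bibitem{PI00}
P.~Pudl\'ak and R.~Impagliazzo.
A lower bound for DLL algorithms for $k$-SAT. In \emph{Proc.\ SODA 2000},
128--136.

\bibitem{Tse83}
G.~S. Tseitin.
On the complexity of derivation in propositional calculus.
In \emph{Automation of Reasoning 2}, 466--483. Springer, 1983.

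\end{thebibliography}
\end{document}
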